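# Fixed-Window Event-Triggered Filtering for Lipschitz 2-D Systems with Delays and Bit Flips: Approaching the Minimax Error Under Second-Moment Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies recursive filtering for shift-varying two-dimensional systems with Lipschitz nonlinearities, whose delayed measurements pass through a dynamic event trigger and a binary channel with bit flips. For this model, Chen and Wang minimized one particular error bound over one gain per site. Here the smallest possible mean-square bound is determined and then approached recursively. The coefficients and variances are assumed bounded, the noise is assumed uniformly nondegenerate, and noises and network errors are described only by their first two moments. First, the minimax error over all estimators, for the worst admissible nonlinearity, is shown to equal the value of a convex program. Next, whenever this error is bounded, a filter with a fixed window is shown to attain it at every site within a factor $(1+\varepsilon)^2$, plus an explicit term for gain perturbations. No separate detectability or small-gain condition is imposed. The window length is independent of the horizon but exponential in the error level, which is unavoidable for the proposed bound. Moreover, some window gives a uniformly finite bound if and only if the ideal Kalman filters of all linear plants in the class have uniformly bounded errors. Finally, a linear example with perfect transmission is given in which every one-gain filter diverges exponentially while the new filter has bounded error.

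## I. Introduction

Two-dimensional (2-D) systems describe signals that evolve along two independent coordinates, such as images and repetitive processes, and are commonly written in the Fornasini–Marchesini form [2]. The exact Kalman filter for such a system grows with the horizon, so local approximations have long been used [3]. In [4], a gain has been chosen at each site to minimize an error bound under quantization and sensor failures. In [5]–[7], observation delays have been treated together with energy harvesting, multiplicative noises and Markov jumps, respectively.

Event-triggered mechanisms (ETMs) and binary encoding-decoding schemes (EDSs) [8] add errors whose exact laws are hard to track. In [1], which is the closest earlier work, Chen and Wang have combined both with asynchronous delays, Lipschitz nonlinearities and gain perturbations. Their Theorem 1 gives the gain that minimizes a covariance bound obtained by repeated use of Young's inequality. It does not say how far that bound is from the best achievable error, or when it stays finite.

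Related questions have been answered in other settings. In [9] and [10], mean-square bounds have been derived for one-dimensional systems with cone-bounded or quadratically constrained nonlinearities. In [11], minimax observers have been found for linear systems with uncertain covariances. In [12], local controllers for linear networks have been proved near-optimal under stabilizability and detectability assumptions. To our knowledge, no local filter has been shown to be near-optimal among all estimators for the nonlinear 2-D model of [1].

Three questions therefore arise: 1) What is the smallest error that can be guaranteed from the Lipschitz and moment data? 2) Can a recursion of fixed size approach it? 3) Exactly when is the resulting bound uniformly finite? For bounded coefficients and variances and uniformly nondegenerate noise, the contributions are as follows: *1) The minimax mean-square error under second-moment information is determined exactly (Theorem 2). 2) When it is bounded, a fixed-window filter attains it within any prescribed factor, apart from a gain-perturbation term (Theorems 1 and 3). 3) A necessary and sufficient condition for boundedness is obtained (Theorem 4). 4) For linear plants without triggering error, the loss decays exponentially in the window length (Theorem 5). Two examples show that the filter structure of [1] can be exponentially worse and that the new bound can require a long window.*

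Several tools are borrowed. Delayed measurements are reconstructed as in [1], [5], and decoded values are rescaled as in [8]. Combining a data window with earlier estimates is the idea of moving-horizon estimation [13]. Lipschitz extension [14] of a left inverse is familiar in observer design, see e.g. [15]. Lower bounds from indistinguishable pairs are standard in optimal recovery [16]. The logarithmic cutoff is the classical test function behind the recurrence of planar random walk [17].

## II. Problem Formulation

### A. System description

*Notations:* Expectation is written $\mathcal E\{\cdot\}$. The Euclidean and spectral norms are written $\|\cdot\|$, and $\|d\|_M^2=d^{\mathrm T}Md$. Sites are pairs $z=(i,j)$ of integers in $[0,\wp]$, where $\wp=\infty$ is allowed. They are ordered componentwise, and $u<z$ means $u\le z$, $u\ne z$. A site with $ij=0$ is a boundary site. Any other site is interior and has predecessors $z_1=(i,j-1)$ and $z_2=(i-1,j)$. Finally, $H_r=\sum_{k=1}^r1/k$ and $H_0=0$.

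The model is that of [1]. At interior sites,

$$x(z)=f_1(z_1,x(z_1))+f_2(z_2,x(z_2))+\eta(z),\tag{1}$$

where $x(z)\in\mathbb R^n$ and $\eta(z)=B_1(z_1)w(z_1)+B_2(z_2)w(z_2)$. At boundary sites, $x(z)=\bar x(z)+\eta(z)$ with known mean $\bar x(z)$. The functions $f=(f_1,f_2)$ are known and satisfy

$$f_\iota(u,x)=A_\iota(u)x+g_\iota(u,x),\qquad g_\iota(u,0)=0,\qquad \|g_\iota(u,x)-g_\iota(u,x')\|\le a_\iota(u)\|x-x'\|.\tag{2}$$

Channel $s\in\{0,\dots,N\}$ has a delay $\tau_s=(\imath_s,\jmath_s)$, with $\tau_0=(0,0)$. For $z\ge\tau_s$ it delivers

$$y_{(s)}(z)=C_{(s)}(z)x(z-\tau_s)+v_{(s)}(z)\in\mathbb R^m,\tag{3}$$

and elsewhere its output is zero.

**Assumption 1:** The vectors $w(z)$, $v_{(s)}(z)$ and the boundary deviations $\eta(z)$ have zero means and known covariances, and are mutually uncorrelated.

### B. Dynamic event-triggered mechanism

Let $y$ be one scalar component of one channel, with range $[-Z,Z]$ as in [1]. Let $\check y$ be its held value and put $e=y-\check y$. Sites are scanned row by row. All held values are refreshed at the first site, and whenever keeping them would give

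$$\varsigma\big(\sigma y(z)^2-\rho e(z)^2\big)+\theta(z)\le0\tag{4}$$

for some component. The internal variable equals $\theta^0\ge0$ on the boundary and otherwise obeys

$$\theta(z)=\sum_{\iota=1}^2\big(\mu_\iota\theta(z_\iota)+\sigma y(z_\iota)^2-\rho e(z_\iota)^2\big).$$

The parameters $\varsigma,\rho>0$ and $\sigma,\mu_1,\mu_2\ge0$ may depend on the component.

### C. Encoding-decoding scheme

The value $\check y(z)$ is rounded, randomly and without bias, to an adjacent point of the uniform grid of $2^L$ points in $[-Z,Z]$. The $L$ bits of the grid index are flipped independently with probability $\varrho<1/2$, and the result is decoded as $y^\circ(z)$. Given the plant signals, these operations are independent across sites and components. The receiver uses

$$\bar y(z)=y^\circ(z)/(1-2\varrho),$$

and $\zeta=\bar y-\check y$ denotes the coding error.

## III. Preliminaries

### A. Effects of triggering and coding

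**Lemma 1:** Let $\bar\theta=\theta^0$ on the boundary and $\bar\theta(z)=\mu_1\bar\theta(z_1)+\mu_2\bar\theta(z_2)+2\sigma Z^2$ elsewhere. Then

$$e(z)^2\le\delta(z)\triangleq\frac{\sigma Z^2}{\rho}+\frac{\bar\theta(z)}{\varsigma\rho}.$$

Given the plant signals, the coding errors are independent, have zero means, and have variances at most

$$\vartheta\triangleq\frac{Z^2}{(2^L-1)^2}\left(1+\frac{4\varrho(1-\varrho)(4^L-1)}{3(1-2\varrho)^2}\right).$$

*Proof:* The computations follow [1]. By induction $\theta\le\bar\theta$. At each site either $e=0$ or (4) fails, which gives the first claim.

Let $\ell=2Z/(2^L-1)$ be the grid step. Unbiased rounding has variance at most $\ell^2/4$. A bit $b$ is received with mean $\varrho+(1-2\varrho)b$ and variance $\varrho(1-\varrho)$. Hence, given the rounded value, $y^\circ$ has $1-2\varrho$ times that value as its mean, and variance $\varrho(1-\varrho)\ell^2(4^L-1)/3$. Rescaling and adding the two variances gives $\vartheta$. ∎

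The received measurements are thus

$$\bar y_{(s)}(z)=C_{(s)}(z)x(z-\tau_s)+v_{(s)}(z)-e_{(s)}(z)+\zeta_{(s)}(z).\tag{5}$$

Let $\omega$ collect the boundary deviations and all $w,v,e,\zeta$. A law of $\omega$ is called *admissible* if:

1. Assumption 1 holds;
2. each component of $e$ has second moment at most its $\delta$;
3. each component of $\zeta$ has zero mean and variance at most its $\vartheta$, and is uncorrelated with every other entry of $\omega$.

By Lemma 1, the true law is admissible. From now on only (1), (2), (5) and admissibility are used, so any valid constants $\delta,\vartheta\ge0$ may be substituted.

**Remark 1:** The triggering errors may be correlated with any plant noise. This matters because a held value depends on earlier rows and on other channels. If the receiver holds the last decoded value instead of receiving a fresh code word, the coding error can be absorbed into $e$ by replacing $(\delta,\vartheta)$ with $(\delta+\vartheta,0)$.

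### B. Reconstruction of the measurements

Fix a site $z$. The data set $(z,+)$ consists of all $\bar y_{(s)}(z')$ with $\tau_s\le z'\le z$, and $(z,-)$ is the same set without $\bar y_{(0)}(z)$. Fix $\kappa\in\{-,+\}$. The measurement $\bar y_{(s)}(u+\tau_s)$ is *attached* to the site $u$ whose state it observes. The *depth* $k(u)$ of $u\le z$ is the sum of the two coordinates of $z-u$. At most $k+1$ sites have depth $k$.

For a field $\xi=\{\xi(u)\}_{u\le z}$, define vectors $F(\xi)$, $b$ and $d$ with the following blocks attached to each $u\le z$.

| Block | $F(\xi)$ | $b$ | $d$ |
|---|---|---|---|
| state, $u$ interior | $\xi(u)-\sum_\iota f_\iota(u_\iota,\xi(u_\iota))$ | $0$ | $\eta(u)$ |
| state, $u$ on the boundary | $\xi(u)$ | $\bar x(u)$ | $\eta(u)$ |
| each measurement in $(z,\kappa)$ | $C_{(s)}(u+\tau_s)\xi(u)$ | $\bar y_{(s)}(u+\tau_s)$ | $(e-v-\zeta)_{(s)}(u+\tau_s)$ |

Then (1) and (5) read

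$$F(x)-b=d=\Gamma\omega,\tag{6}$$

where the matrix $\Gamma$ does not depend on $f$. Here $\omega$ is restricted to the finitely many vectors occurring in $d$. An admissible law of these extends to all others by independence.

The admissible second-moment matrices $\Omega$ of $\omega$ form a compact convex set. So does the set $\mathcal C$ of the matrices $\Sigma=\Gamma\Omega\Gamma^{\mathrm T}$. Define

$$\Psi(M)=\max_{\Sigma\in\mathcal C}\operatorname{tr}(M\Sigma),$$

and let $\Sigma^0\in\mathcal C$ be the covariance of $d$ when $e=\zeta=0$.

**Assumption 2:** There are positive constants $\Lambda,\bar c,\bar d,q$ such that, for all sites and data sets:

1. $\|A_\iota\|+a_\iota\le\Lambda$ and $\|C_{(s)}\|\le\bar c$;
2. under every admissible law, the blocks of $d$ attached to one site have total second moment at most $\bar d^{\,2}$;
3. $\Sigma^0\ge qI$.

Assumptions 1 and 2 are in force throughout. For $M\ge0$ they give

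$$q\|M\|\le q\operatorname{tr}M\le\Psi(M).\tag{7}$$

**Remark 2:** Condition 3 is not assumed in [1]. It holds, for example, if the covariances in Assumption 1 are uniformly positive definite and $\inf\sigma_{\min}(B_1)>\sup\|B_2\|$. If it fails, one may add $qI$ to every element of $\mathcal C$. Theorem 1 then remains valid, but optimality for the original model is not claimed.

### C. Feasible weights and their localization

Let $\mathcal D$ be the set of matrix families $\Delta=\{\Delta_\iota(u)\}$ with $\|\Delta_\iota(u)\|\le a_\iota(u)$. Let $D_\Delta$ be the matrix of $F$ for the linear plant with coefficients $A_\iota+\Delta_\iota$.

A matrix $M\ge0$ and scalars $\pi(u)\ge0$, $u<z$, form a *feasible pair* for $(z,\kappa)$ if

$$\|h(z)\|^2\le\|D_\Delta h\|_M^2+\sum_{u<z}\pi(u)\|h(u)\|^2\quad\text{for all fields }h\text{ and all }\Delta\in\mathcal D.\tag{8}$$

Feasible pairs form a closed convex set. A pair is *$r$-local* if $M$ is supported on the blocks of depth less than $r$ and $\pi$ on the sites of depth at most $r$.

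We use Kirszbraun's theorem [14]: a Lipschitz map from any subset of a Euclidean space to a Euclidean space extends to the whole space with the same Lipschitz constant.

**Lemma 2:** Let $(M,\pi)$ be feasible and let $f$ satisfy (2). There is a 1-Lipschitz map $\Phi$ such that, for any vectors $b$ and $\hat x(u)$, the point

$$c=\Phi\big(\operatorname{col}\{M^{1/2}b,\ \sqrt{\pi(u)}\,\hat x(u)\}\big)\tag{9}$$

satisfies, for every field $\xi$,

$$\|\xi(z)-c\|^2\le\|F(\xi)-b\|_M^2+\sum_{u<z}\pi(u)\|\xi(u)-\hat x(u)\|^2.\tag{10}$$

If $f$ is linear, $\Phi$ can be taken linear.

*Proof:* For two fields put $h=\xi-\xi'$ and

$$\Delta_\iota(u)=\big(g_\iota(u,\xi(u))-g_\iota(u,\xi'(u))\big)h(u)^{\mathrm T}/\|h(u)\|^2,$$

with $\Delta_\iota(u)=0$ if $h(u)=0$. Then $\Delta\in\mathcal D$ and $F(\xi)-F(\xi')=D_\Delta h$.

Let $T(\xi)=\operatorname{col}\{M^{1/2}F(\xi),\sqrt{\pi(u)}\,\xi(u)\}$. By (8), the map $T(\xi)\mapsto\xi(z)$ is well defined and 1-Lipschitz on the range of $T$. Any 1-Lipschitz extension $\Phi$ gives (10). If $T$ is linear, extend the map by composing it with the orthogonal projection onto the range of $T$. ∎

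The next lemma turns global weights into local ones.

**Lemma 3:** Let $(M,0)$ be feasible, $r\ge1$ and $\varepsilon>0$. Let $X$ be the diagonal matrix that multiplies the blocks of depth $k$ by $\chi_k=\max\{0,1-H_k/H_r\}$. Put

$$\pi_r(u)=\frac{4\Lambda^2}{k(u)^2H_r^2}\quad\text{for }1\le k(u)\le r,$$

and $\pi_r(u)=0$ otherwise. Then the pair

$$\big((1+\varepsilon)XMX,\ (1+\varepsilon^{-1})\|M\|\pi_r\big)$$

is feasible and $r$-local, and

$$\sum_u\pi_r(u)\le\frac{8\Lambda^2}{H_r},\qquad\Psi(XMX)\le\Psi(M).\tag{11}$$

The second inequality holds for any choice of the $\chi_k\in[0,1]$.

*Proof:* Write $(\chi h)(u)=\chi_{k(u)}h(u)$. For any sequence $\chi_k$,

$$D_\Delta(\chi h)=XD_\Delta h+\varpi,\tag{12}$$

where $\varpi$ is nonzero only in interior state blocks. At a site $u$ of depth $k$,

$$\varpi(u)=(\chi_k-\chi_{k+1})\sum_\iota\big(A_\iota(u_\iota)+\Delta_\iota(u_\iota)\big)h(u_\iota).$$

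For the stated sequence, $\chi_k-\chi_{k+1}$ equals $1/((k+1)H_r)$ if $k<r$ and zero otherwise. Every site precedes at most two sites, so $\|\varpi\|^2\le\sum_u\pi_r(u)\|h(u)\|^2$. Since $\chi_0=1$, applying (8) to $\chi h$ gives

$$\|h(z)\|^2\le(1+\varepsilon)\|XD_\Delta h\|_M^2+(1+\varepsilon^{-1})\|M\|\,\|\varpi\|^2.$$

This proves feasibility, and locality is clear. Furthermore,

$$\sum_u\pi_r(u)\le\frac{4\Lambda^2}{H_r^2}\sum_{k=1}^r\frac{k+1}{k^2}\le\frac{8\Lambda^2}{H_r}.$$

Each vector in $\omega$ enters blocks of one depth only. In particular, $w(u)$ enters only at depth $k(u)-1$. Changing the sign of all vectors entering at a given depth preserves admissibility. Hence $S\Sigma S\in\mathcal C$ whenever $\Sigma\in\mathcal C$ and $S$ multiplies each depth by a sign. Choose these signs at random with means $\chi_k$, so that $\mathcal E\{S\}=X$. By convexity of the squared Frobenius norm,

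$$\operatorname{tr}(XMX\Sigma)=\|M^{1/2}X\Sigma^{1/2}\|_F^2\le\mathcal E\{\operatorname{tr}(MS\Sigma S)\}\le\Psi(M).\qquad∎$$

## IV. Main Results

### A. Filter development

Fix a window length $r\ge1$. The sites are visited once, row by row. At each site an estimate $\hat x(z)$ and a scalar bound $\Xi(z)$ are stored.

**Step 1 (weights):** For $\kappa\in\{-,+\}$, solve the convex program

$$\Xi^\kappa(z)=\min\Big\{\Psi(M)+\sum_{u<z}\pi(u)\Xi(u):\ (M,\pi)\text{ feasible for }(z,\kappa)\text{ and }r\text{-local}\Big\}.\tag{13}$$

**Step 2 (prediction and update):** Let $\hat x^-(z)$ and $\hat x^+(z)$ be the points (9) for the two minimizing pairs.

**Step 3 (gain perturbation):** Let $\nu(z)$ stack the innovations $\bar y_{(s)}(z)-C_{(s)}(z)\hat x^-(z-\tau_s)$ for $\tau_s\le z$. The implemented estimate and its bound are

$$\hat x(z)=\hat x^+(z)+\alpha(z)\nu(z),\tag{14}$$

$$\Xi(z)=\Xi^+(z)+\beta\sum_{s:\,\tau_s\le z}\Big(\bar c\sqrt{\Xi^-(z-\tau_s)}+\bar d\Big)^2.\tag{15}$$

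As in [1], $\alpha(z)$ models an implementation error in the gain applied to the new innovations. These random matrices are independent of each other and of $\omega$, have zero means, and satisfy $\mathcal E\{\alpha^{\mathrm T}\alpha\}\le\beta I$.

**Theorem 1:** The minima in (13) exist. For every $f$ satisfying (2), every admissible law and every site,

$$\mathcal E\{\|x(z)-\hat x^\kappa(z)\|^2\}\le\Xi^\kappa(z),\qquad\mathcal E\{\|x(z)-\hat x(z)\|^2\}\le\Xi(z).$$

*Proof:* Use induction over the sites. A feasible $r$-local pair is given by $M=3I$ on the state block of $z$, with $\pi(z_\iota)=3\Lambda^2$ if $z$ is interior. Testing (8) on a field supported at $z$ shows that every feasible pair has $M\ne0$. By (7) and the positivity of the earlier $\Xi(u)$, the sublevel sets of (13) are compact. The minimum therefore exists and is positive.

Put $\xi=x$ in (10), use (6) and take expectations. This gives

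$$\mathcal E\{\|x(z)-\hat x^\kappa(z)\|^2\}\le\Psi(M)+\sum_u\pi(u)\Xi(u)=\Xi^\kappa(z).$$

By (5) and Minkowski's inequality, the $s$-th block of $\nu(z)$ has root mean square at most $\bar c\sqrt{\Xi^-(z-\tau_s)}+\bar d$. Finally, $\alpha(z)$ has zero mean and is independent of $(x(z)-\hat x^+(z),\nu(z))$. The cross term arising from (14) thus vanishes, and (15) bounds the error. ∎

**Remark 3:** Step 1 does not use the measurements and can be done offline. The size of every step depends only on $r,n,m,N$, and earlier estimates are never recomputed when delayed data arrive. If $a_\iota=0$, then (8) is a linear matrix inequality and Step 2 is multiplication by a gain matrix. If $a_\iota>0$, then (13) is semi-infinite, and a point satisfying (10) is found by minimizing the largest violation of (10), which is a convex function of $c$. The inner maximization over $\xi$ may be nonconvex, and no polynomial running time is claimed.

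### B. The smallest possible error bound

The state blocks of $D_\Delta h$ determine $h$ recursively, with a bound uniform in $\Delta$. Hence $(c_zI,0)$ is feasible for some constant $c_z$. By (7), the following minimum exists:

$$V^\kappa(z)=\min\{\Psi(M):\ (M,0)\text{ feasible for }(z,\kappa)\}.\tag{16}$$

Padding $M$ with zeros shows that $V^+(z)\le V^-(z)$.

**Theorem 2:** Let $f$ range over (2) and $\mathbb P$ over the admissible laws. Let $\phi$ range over all measurable functions of the data $(z,\kappa)$. Then

$$\sup_f\inf_\phi\sup_{\mathbb P}\mathcal E\{\|x(z)-\phi\|^2\}=\sup_f\sup_{\mathbb P}\inf_\phi\mathcal E\{\|x(z)-\phi\|^2\}=V^\kappa(z).$$

*Proof:* Lemma 2, applied to a minimizer of (16), shows that the first quantity is at most $V^\kappa(z)$. The second quantity is at most the first. It remains to fix $V'<V^\kappa(z)$ and construct one $f$ and one $\mathbb P$ for which every estimator has error above $V'$.

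*1) Duality.* Let $\mathcal D^\circ=\bigcup_{0\le\gamma<1}\gamma\mathcal D$. For $\Sigma\ge0$ define

$$\psi(\Sigma)=\sup\Big\{\sum_l\|h_l(z)\|^2:\ d_l=D_{\Delta_l}h_l,\ \Delta_l\in\mathcal D^\circ,\ \sum_ld_ld_l^{\mathrm T}\le\Sigma\Big\},$$

where the families are finite. We have $0\le\psi(\Sigma)\le c_z\operatorname{tr}\Sigma$. The function $\psi$ is superadditive and positively homogeneous, hence concave. At any $\Sigma>0$ it has a symmetric supergradient $M$:

$$\psi(\Sigma')\le\psi(\Sigma)+\operatorname{tr}\big(M(\Sigma'-\Sigma)\big)\quad\text{for all }\Sigma'\ge0.$$

Taking $\Sigma'=0$ and $\Sigma'=2\Sigma$ gives $\psi(\Sigma)=\operatorname{tr}(M\Sigma)$. Thus $0\le\psi(\Sigma')\le\operatorname{tr}(M\Sigma')$ for all $\Sigma'\ge0$, and so $M\ge0$. Taking $\Sigma'=(D_\Delta h)(D_\Delta h)^{\mathrm T}$ gives (8) with $\pi=0$ for $\Delta\in\mathcal D^\circ$, and by continuity for $\Delta\in\mathcal D$. Therefore

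$$\psi(\Sigma)\ge\psi_0(\Sigma)\triangleq\inf\{\operatorname{tr}(M\Sigma):(M,0)\text{ feasible}\}\quad\text{for }\Sigma>0.$$

For a bilinear function on two convex sets in finite dimensions, one of them compact, infimum and supremum may be exchanged [18]. Hence $V^\kappa(z)=\sup_{\mathcal C}\psi_0$. Since $\psi_0((1-\gamma)\Sigma+\gamma\Sigma^0)\ge(1-\gamma)\psi_0(\Sigma)$ for $0<\gamma<1$, this supremum may be restricted to positive definite matrices. We obtain an admissible $\Omega$ with $\Sigma=\Gamma\Omega\Gamma^{\mathrm T}>0$, and $(h_l,\Delta_l,d_l)$ for $1\le l\le l_0$, such that

$$\sum_{l\le l_0}d_ld_l^{\mathrm T}\le\Sigma,\qquad\sum_{l\le l_0}\|h_l(z)\|^2>V'.\tag{17}$$

*2) The law.* Put $\omega_l=\Omega\Gamma^{\mathrm T}\Sigma^{-1}d_l$. Then $\Gamma\omega_l=d_l$ and

$$\sum_{l\le l_0}\omega_l\omega_l^{\mathrm T}\le\Omega\Gamma^{\mathrm T}\Sigma^{-1}\Gamma\Omega\le\Omega.$$

Add finitely many vectors $\omega_l$, $l>l_0$, so that $\sum_l\omega_l\omega_l^{\mathrm T}=\Omega$. For $t\ge2$, let $\omega=\pm t^l\omega_l$ with probability $t^{-2l}/2$ for each sign and each $l$, and let $\omega=0$ otherwise. This law has zero mean and second moment $\Omega$, so it is admissible.

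*3) The nonlinearity.* Let $x^0$ solve (1) with $g_\iota=0$ and $\eta=0$. For each $\iota$ and $u\le z$, prescribe

$$g_\iota(u,0)=g_\iota(u,x^0(u))=0,\qquad g_\iota\big(u,x^0(u)\pm t^lh_l(u)\big)=\pm t^l\Delta_{l,\iota}(u)h_l(u),\quad l\le l_0.$$

We claim that this prescription is consistent and $a_\iota(u)$-Lipschitz for large $t$. If $a_\iota(u)=0$, all values vanish. Otherwise $\|\Delta_{l,\iota}(u)\|<a_\iota(u)$. Indices with $h_l(u)=0$ only repeat the condition at $x^0(u)$ and can be discarded. Give the points $0$ and $x^0(u)$ the index $0$.

Two points with the same index clearly satisfy the Lipschitz condition. For two points with different indices, let $l$ be the larger one. As $t\to\infty$, their distance is $t^l(\|h_l(u)\|+o(1))$, while the distance between their values is $t^l(\|\Delta_{l,\iota}(u)h_l(u)\|+o(1))$. There are finitely many pairs, so the claim follows.

Fix such a $t$, extend each $g_\iota(u,\cdot)$ by Kirszbraun's theorem, and set $g_\iota=0$ at all other sites. The resulting $f$ satisfies (2).

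*4) Indistinguishability.* By construction,

$$F(x^0\pm t^lh_l)=F(x^0)\pm t^ld_l,\qquad l\le l_0.$$

When $\omega=\pm t^l\omega_l$, the state blocks of (6) therefore give $x=x^0\pm t^lh_l$. Then $b=F(x)-d=F(x^0)$. The data are the same in all these cases, so any estimator returns the same point $c$. Its mean-square error is at least

$$\sum_{l\le l_0}\frac{t^{-2l}}2\sum_\pm\|x^0(z)\pm t^lh_l(z)-c\|^2\ge\sum_{l\le l_0}\|h_l(z)\|^2>V'.\qquad∎$$

### C. Near-optimality with a fixed window

The estimator behind Theorem 2 uses the entire past. The main theorem shows that a fixed window does almost as well.

**Theorem 3:** Suppose that $V^-(z)\le\bar V$ for all $z$. Let $0<\varepsilon\le1$ and

$$\bar\Xi=4\bar V+\beta(N+1)\big(2\bar c\sqrt{\bar V}+\bar d\big)^2.$$

If the window length satisfies

$$H_r\ge\frac{8\Lambda^2\bar\Xi}{q\varepsilon^2},\tag{18}$$

then, at every site, $\Xi(z)\le\bar\Xi$ and

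$$V^\kappa(z)\le\Xi^\kappa(z)\le(1+\varepsilon)^2V^\kappa(z),\qquad\kappa\in\{-,+\}.\tag{19}$$

Consequently, for every $f$ satisfying (2) and every admissible law,

$$\mathcal E\{\|x(z)-\hat x(z)\|^2\}\le(1+\varepsilon)^2V^+(z)+\beta\sum_{s:\,\tau_s\le z}\Big((1+\varepsilon)\bar c\sqrt{V^-(z-\tau_s)}+\bar d\Big)^2.\tag{20}$$

*Proof:* The lower bound in (19) holds for every $r$. It follows from Theorem 2 and from Theorem 1 applied with $\alpha=0$.

For the upper bounds, assume inductively that $\Xi(u)\le\bar\Xi$ for $u<z$. Let $M$ attain (16) and write $V=V^\kappa(z)$. By (7), $\|M\|\le V/q$. Insert the pair of Lemma 3 into (13). By (11) and (18),

$$\Xi^\kappa(z)\le(1+\varepsilon)V+(1+\varepsilon^{-1})\frac Vq\cdot\frac{8\Lambda^2}{H_r}\,\bar\Xi\le(1+\varepsilon)V+(1+\varepsilon^{-1})\varepsilon^2V=(1+\varepsilon)^2V.$$

Hence $\Xi^\pm\le4\bar V$ at $z$ and at all earlier sites, and (15) gives $\Xi(z)\le\bar\Xi$. This closes the induction. Inequality (20) follows from Theorem 1 and (15). ∎

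**Remark 4:** Condition (18) can always be met because $H_r>\ln r$. It does not involve $\wp$, and it does not require $a_\iota$, $\delta$, $\vartheta$ or $\beta$ to be small. The two-dimensional geometry enters through (11): only $k+1$ sites have depth $k$, so the total weight placed on earlier estimates tends to zero.

**Remark 5:** For $\beta=0$, no estimator admits a guarantee that is valid for all $f$ in (2) and all admissible laws and that improves (20) by more than the factor $(1+\varepsilon)^2$. This optimality is relative to the stated information. Smaller errors may be possible for a particular $f$, for independent noises, or by exploiting the triggering rule and the bit patterns.

The derivation in [1] also treats new noises as independent of earlier errors. Where that extra hypothesis is justified, the trace of its bound may lie below $V^+$. One can then run both filters and store at each site the estimate with the smaller bound, taking that bound as $\Xi(z)$. The proofs of the upper bounds use only that the stored bounds are valid and at most $\bar\Xi$. So (20) persists, and the resulting bound never exceeds the trace of the bound in [1].

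**Remark 6:** The bounds above concern the trace of the error second-moment matrix, whereas [1] bounds the matrix itself. For a weighted or directional bound, replace $h(z)$ by $Wh(z)$ on the left of (8) and compute an additional estimate of $Wx(z)$ from the same stored values. The same proofs show that, with the same $r$, its error is within $(1+\varepsilon)^2$ of the minimax error for $Wx(z)$.

### D. Boundedness and monotonicity

For $\Delta\in\mathcal D$, consider the linear plant $A_\iota+\Delta_\iota$ with jointly Gaussian noises and boundary states. Let $P_\Delta(z)$ be the conditional covariance of $x(z)$ given all measurements (3) up to $z$. This is the error of an ideal Kalman filter that knows $\Delta$, has unlimited memory, and is free of triggering, coding and gain errors.

**Theorem 4:** Let $\wp=\infty$ and $\beta\ge0$. The following statements are equivalent:

1. $\sup_{z,\Delta}\|P_\Delta(z)\|<\infty$;
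2. $\sup_zV^-(z)<\infty$;
3. $\sup_z\Xi(z)<\infty$ for some window length $r$.

*Proof:* Theorem 3 shows that 2 implies 3. The Gaussian law with $e=\zeta=0$ is admissible, so $\operatorname{tr}P_\Delta(z)\le V^+(z)\le\Xi(z)$. Thus 3 implies 1.

Assume 1 and put $p=q^{-1}\sup_{z,\Delta}\|P_\Delta(z)\|$. Write $\Pi h=h(z)$. The conditional density of the state field given $(z,+)$ is proportional to $\exp(-\frac12\|D_\Delta x-b\|^2_{(\Sigma^0)^{-1}})$. Hence

$$P_\Delta(z)=\Pi\big(D_\Delta^{\mathrm T}(\Sigma^0)^{-1}D_\Delta\big)^{-1}\Pi^{\mathrm T},$$

and therefore

$$\|h(z)\|^2\le\|P_\Delta(z)\|\,\|D_\Delta h\|^2_{(\Sigma^0)^{-1}}\le p\|D_\Delta h\|^2.$$

So $(pI,0)$ is feasible for every $(z,+)$. Apply Lemma 3 with $\varepsilon=1$ and $H_r\ge32p\Lambda^2$. The pair $(2pX^2,2p\pi_r)$ is feasible, and its scalar weights sum to at most $1/2$. At most $r(r+1)/2$ sites have depth less than $r$, so $\Psi(2pX^2)\le pr(r+1)\bar d^{\,2}$.

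By induction, the recursion (13), (15) with $\beta=0$ is then bounded by $V_0=2pr(r+1)\bar d^{\,2}$. Thus $V^+\le V_0$ everywhere. At an interior site, substitute the estimators of Theorem 2 for $x(z_1)$ and $x(z_2)$ into $f_1+f_2$. This predictor uses only $(z,-)$, so Theorem 2 gives

$$V^-(z)\le\big(2\Lambda\sqrt{V_0}+\bar d\big)^2.$$

At a boundary site, $V^-(z)\le\bar d^{\,2}$. This proves 2. ∎

**Remark 7:** Statement 1 involves neither the network errors nor $\beta$. As long as Assumption 2 holds, they affect the size of the bound but not whether it can be kept finite. If statement 1 fails, no estimators have uniformly bounded error over the class (2), even with independent Gaussian noises and perfect transmission.

The feasible sets do not depend on $\delta$ or $\vartheta$, and $\Psi$ is nondecreasing in both. Hence $V^\kappa$ and $\Xi$ are nondecreasing in $\sigma$ and $\varrho$, and nonincreasing in $\rho$, $\varsigma$ and $L$.

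### E. Effect of the window length

For linear plants without triggering error, convergence is much faster than (18) suggests. The decay argument below is that of [19], also used in [12]. Here the required conditioning is deduced from bounded error alone.

**Theorem 5:** Let $a_\iota=0$, $\delta=0$ and $V^-(z)\le\bar V$ for all $z$. There are $r_0$, $c_0$ and $\lambda_0<1$, depending only on $\bar V,\beta,N$ and the constants of Assumption 2, such that at every site

$$\sqrt{\Xi^\kappa(z)}\le\sqrt{V^\kappa(z)}+c_0\lambda_0^r\qquad\text{for }r\ge r_0.$$

*Proof:* Write $D=D_0$. The set $\mathcal C$ has a largest element $\Sigma$, which is block diagonal over depths. The blocks of a site are correlated only with those of its two neighbors at the same depth, so $qI\le\Sigma\le3\bar d^{\,2}I$. Put

$$J=D^{\mathrm T}\Sigma^{-1}D,\qquad G=\Pi J^{-1}D^{\mathrm T}\Sigma^{-1}.$$

Since $GD=\Pi$, the pair $(G^{\mathrm T}G,0)$ is feasible. Its cost $\operatorname{tr}(\Pi J^{-1}\Pi^{\mathrm T})$ is the least mean-square error under an admissible Gaussian law. By Theorem 2, $\Psi(G^{\mathrm T}G)=V^\kappa(z)$.

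Let $p=\bar V/q$. By (7), $(pI,0)$ is feasible for $(u,-)$ at every $u\le z$, and the blocks of $(u,-)$ are among those of $(z,\kappa)$. Apply Lemma 3 at each $u$ with $\varepsilon=1$ and a length $r_1$ satisfying $H_{r_1}\ge32p\Lambda^2$. Sum the resulting inequalities (8) over $u$. Each block of $Dh$ occurs at most $r_1(r_1+1)/2$ times. A site has depth $k$ relative to at most $k+1$ sites $u$, so its total weight on the right is at most $1/2$. Hence

$$\|h\|^2\le2pr_1(r_1+1)\|Dh\|^2.$$

Also $\|D\|\le1+2\Lambda+\sqrt{N+1}\,\bar c$. Thus $\gamma_0I\le J\le\gamma_1I$ with constants $0<\gamma_0<\gamma_1$ independent of $z$.

The matrix $J$ is block tridiagonal over depths. In the series $J^{-1}=\gamma_1^{-1}\sum_{l\ge0}(I-J/\gamma_1)^l$, the terms with $l<k$ do not connect depths $0$ and $k$. The depth-$k$ block of $G$ therefore has norm at most $c_1\lambda_1^k$, where $\lambda_1=1-\gamma_0/\gamma_1$ and $c_1$ is independent of $z$.

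Now use (12) with $\chi_k=1$ for $k<r$ and $\chi_k=0$ otherwise. Then $h(z)=GXDh+G\varpi$, and $\varpi$ is supported at depth $r-1$. So, for a constant $c_2$,

$$\|G\varpi\|^2\le c_2\lambda_1^{2r}\sum_{k(u)=r}\|h(u)\|^2.$$

Choose $r_0$ to satisfy (18) with $\varepsilon=1$, so that $\Xi\le\bar\Xi$. Young's inequality, (11) and (13) give, for every $\varepsilon>0$,

$$\Xi^\kappa(z)\le(1+\varepsilon)V^\kappa(z)+(1+\varepsilon^{-1})c_2(r+1)\lambda_1^{2r}\bar\Xi.$$

Minimize over $\varepsilon$ and take any $\lambda_0\in(\lambda_1,1)$. ∎

In both examples below, $N=0$, $B_1=I$, $B_2=0$ and $a_\iota=\delta=\vartheta=\beta=0$. All means are zero, and all covariances in Assumption 1 are identities.

**Example 1 (one gain per site is not enough):** Consider

$$x_a(z)=x_b(z_2)+\eta_a(z),\qquad x_b(z)=\lambda x_a(z_1)+\eta_b(z),\qquad x_c(z)=x_a(z_2)+\eta_c(z),$$

with $y=x_c+v$. Estimate $x_a(i,j)$ by $\lambda y(i,j-1)$ if $i,j\ge2$, and by zero otherwise. The error variance is at most $2+2\lambda^2$. Substituting these estimates into the other two equations gives

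$$V^-(z)\le(2+\lambda^2)(2+2\lambda^2)+2.$$

Theorem 3 therefore applies on every horizon.

For this plant, the filters of [1] and [5] have the form

$$\hat x=\hat x_p+K(z)(y-C\hat x_p),\qquad\hat x_p=A_1\hat x(z_1)+A_2\hat x(z_2),$$

with $\hat x=0$ on the boundary. We claim that, for any deterministic gains $K(z)$,

$$\mathcal E\{\|x(i,i)-\hat x(i,i)\|^2\}\ge\sum_{l=0}^{i-1}\lambda^{2l}.\tag{21}$$

Fix $k\ge1$, and let $\gamma(i,j)$ be the coefficient of $\eta_a(k,k)$ in the error of $\hat x_a(i,j)$. The coefficient of this noise in the innovation at $(i,j)$ is $\gamma(i-1,j)$. Suppose that $\gamma(i',j)=0$ for $j>i'$ in all rows $i'<i$, as is true for row $0$. Then this noise receives no correction at the sites $(i',j)$ with $i'\le i$ and $j\ge i'$. Hence

$$\gamma(i,j)=\lambda\gamma(i-1,j-1)+\mathbf 1_{\{(i,j)=(k,k)\}},\qquad j\ge i.$$

This continues the induction and gives $\gamma(i,i)=\lambda^{i-k}$ for $i\ge k$. Summing the squares over $k$ proves (21).

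For $\lambda=2$, every such filter has error at least $4^{i-1}$, whereas the proposed filter has error at most $62(1+\varepsilon)^2$. For stable plants with $\lambda\uparrow1$, the lower bound (21) tends to $1/(1-\lambda^2)$ as $i\to\infty$, while $V^-\le14$.

**Example 2 (long windows can be necessary):** For finite $\wp$, consider

$$x_a(z)=x_a(z_1)+\eta_a(z),\qquad x_b(z)=x_a(z_2)+\eta_b(z),\qquad y=x_a-x_b+v.$$

Then $x_a(u)-x_a(u_1)=\eta_a(u)$ and $x_a(u)-x_a(u_2)=y(u)+\eta_b(u)-v(u)$. This is a problem of relative measurements [20], and we use the Pólya urn flow [21].

Start a random path at $z$ and stop it at the boundary. After $k$ steps, $l$ of them of type $u\to u_1$, take a step of that type with probability $(l+1)/(k+2)$, and otherwise step to $u_2$. Without stopping, $l$ is uniform on $\{0,\dots,k\}$. So each site of depth $k$ is visited with probability at most $1/(k+1)$.

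Estimate $x_a(z)$ by summing $y(u)$ over the steps $u\to u_2$ and averaging over paths. The error variance is at most $\sum_{k=0}^{2\wp}2/(k+1)$. Applying this estimator at $z_1$ and $z_2$ gives

$$V^-(z)\le\bar V\triangleq4H_{2\wp+1}+2.$$

Now let $\min\{i,j\}\ge r$, and let $(M,\pi)$ be feasible and $r$-local for $(z,+)$. Testing (8) with the constant field $h=(1,1)^{\mathrm T}$ gives $\sum_u\pi(u)\ge1$. Testing it with the field equal to $(1,0)^{\mathrm T}$ at $z$ and zero elsewhere gives $\Psi(M)\ge1/2$. Hence

$$\Xi(z)\ge\tfrac12+\min_{1\le k(u)\le r}\Xi(u),\qquad\text{and so}\qquad\Xi(\wp,\wp)\ge\tfrac12\lfloor\wp/r\rfloor.$$

The conclusion $\Xi\le4\bar V$ of Theorem 3 thus requires $r>\wp/(8\bar V+1)$, which is exponential in $\bar V$. The exponential dependence on $\bar V$ in (18) cannot be removed for the recursion (13). No such claim is made for other recursive filters.

## V. Conclusion

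For Lipschitz 2-D systems with delays, ETMs and binary EDSs, the minimax mean-square error under second-moment information has been identified with the value of a convex program. The standing assumptions are bounded coefficients and variances and uniformly nondegenerate noise. Whenever this error is bounded, a fixed-window recursion approaches it within any prescribed factor, apart from an explicit gain-perturbation term. The resulting bound can be kept finite exactly when the ideal Kalman errors of the linear plants in the class are uniformly bounded. Efficient evaluation of the nonlinear update, and the exact minimax error for independent noises, remain open.
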